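# A SHORT PROOF OF THE SECOND-ORDER LIMIT THEOREM FOR THE LEAST SQUARES SLOPE WITH LONG MEMORY DESIGN AND ERRORS

Claude

*Autonomous unpublished manuscript*

Consider simple linear regression with a centered long memory (LM) Gaussian design, independent LM moving average errors and an even, square integrable scale function $\sigma$. Let $h$ and $H$ be the LM parameters of the design and the errors. Guo and Koul obtained a normal limit for the least squares slope when $H+h<3/2$, and a double Wiener integral limit when the errors are Gaussian and $\min(H,h)>3/4$. We give a short proof of both statements, each from one mean square approximation. The normal limit is proved under their moment condition $EX^2\sigma^2(X)<\infty$, without their growth condition. The double integral limit is proved for all $H+h>3/2$ and all i.i.d. innovations with finite variance. Under the same moment condition, the boundary $H+h=3/2$ gives a normal limit at the rate $(n/\log n)^{1/2}$.

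**1. Introduction.** This paper concerns the least squares estimator (LSE) $\hat\beta_1$ of the slope, computed from $(X_t,Y_t)$, $1\le t\le n$, in the model

$$Y_t=\beta_0+\beta_1X_t+\sigma(X_t)u_t,\qquad t\in\mathbb Z,\tag{1.1}$$

$$u_t=\sum_{j\ge0}b_j\varepsilon_{t-j},\qquad \sum_{j\ge0}b_j^2=1,\qquad b_j\sim C_0\,j^{H-3/2},\quad \tfrac12<H<1.\tag{1.2}$$

Here $C_0>0$ and the $\varepsilon_t$ are i.i.d. with mean 0 and variance 1. The design $\{X_t\}$ is a stationary Gaussian process with variance $\gamma^2$, independent of $\{\varepsilon_t\}$. Its autocovariances satisfy

$$\gamma_X(k)\sim Ak^{2h-2},\qquad A>0,\quad \tfrac12<h<1.\tag{1.3}$$

We write $X=X_0$ and work in the symmetric case, in which the first-order limit of $\hat\beta_1$ degenerates.

ASSUMPTION 1. $EX=0$, the function $\sigma$ is even, and $E\sigma^2(X)<\infty$.

The leading result of Guo and Koul [9], their Theorems 2.1 and 2.2, is that the second-order limit of $\hat\beta_1$ is normal or nonnormal according to the strength of the memory. This is the theorem proved here. Their results on estimating $\sigma^2$ and $H$ and on lack-of-fit testing are not considered.

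For homoscedastic models, $n^{1/2}$-consistent estimation with LM in both design and errors was studied in [12], and nonnormal limits of the LSE appear in [3, 15]. The proof of the normal limit in [9] follows [12]. It truncates the moving average and conditions on the design. It then treats the conditional variance through a limit theorem for functions of Gaussian vectors, and the Lindeberg condition through Gaussian extremes and a growth condition on $\sigma$. The later theory of weighted sums of linear processes [1, 7] shortens the Lindeberg step, but a conditional application still needs the limit of the conditional variance. Another standard route cuts the filter at a fixed lag, at the price of two approximations and an iterated limit.

We instead move the whole filter $\{b_j\}$ from the errors to the design. The cost is a boundary term, which one inequality controls. What remains is an i.i.d. sequence with stationary weights, so the ergodic theorem gives the variance and the Lindeberg condition together. This is a martingale approximation in the sense of Gordin [8], related to the filter decompositions of [11]. The idea of conditioning on the design is retained from [9, 12].

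For the nonnormal limit, [9] refers to the arguments of Fox and Taqqu [6] on multiple integrals. The usual proofs of such results establish convergence of kernels in a spectral or moving average representation of the processes; see [5, 7, 13]. We keep their idea of approximating by step functions, but apply it in time, by averaging the design over $m$ blocks. The error then depends only on the two covariance functions, and Hölder's inequality bounds it whenever $H+h>3/2$. The limit is an analogue, for two independent Wiener measures, of the nonsymmetric Rosenblatt variable of [10]; see Proposition 1.3 of [16] for a related $L^2$ approximation. As in [9], the replacement of $x\sigma(x)$ by a linear function is Taqqu's reduction [14].

Section 2 proves the two limit theorems. No noncentral limit theorem and no central limit theorem for dependent variables is quoted. Section 3, which Section 2 does not need, treats $H+h=3/2$. The Appendix checks that the limits are, respectively, nonnormal and nondegenerate when $EX^2\sigma(X)\ne0$.

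Throughout, $C$ is a finite constant that may change from line to line, $N(0,v)$ is the normal law with variance $v\ge0$, and $b_j=0$ for $j<0$. Unspecified limits are as $n\to\infty$.

**2. Second-order limits of the LSE.** We use three classical facts.

(F1) A stationary Gaussian sequence whose covariances tend to zero is ergodic; see [4], Chapter 14.

(F2) If $\sum_jd_{nj}^2\to v<\infty$ and $\sup_j|d_{nj}|\to0$, then $\sum_jd_{nj}\varepsilon_j\to_dN(0,v)$. This follows from $\log Ee^{iz\varepsilon_0}=-z^2/2+o(z^2)$ as $z\to0$.

(F3) Let $\rho_k=\gamma_X(k)/\gamma^2$. If $E\psi(X)=0$ and $E\psi^2(X)<\infty$, then $|E\psi(X_0)\psi(X_k)|\le|\rho_k|^\tau E\psi^2(X)$ with $\tau=1$. If also $EX\psi(X)=0$, this holds with $\tau=2$. Indeed, by Mehler's formula the covariance is $\sum_j\alpha_j^2\rho_k^j$, where the $\alpha_j$ are the coefficients of $\psi$ in the orthonormal Hermite basis.

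Put $a(z)=\int_0^\infty\{v(1+v)\}^{z-3/2}dv$. Setting $j=\lfloor kv\rfloor$ and using dominated convergence, one obtains from (1.2) the familiar relations

$$\gamma_u(k):=Eu_0u_k\sim Bk^{2H-2},\qquad \sum_j|b_jb_{j+k}|\le C(1+|k|)^{2H-2},\tag{2.1}$$

where $B=C_0^2a(H)$. By independence, for $\psi$ and $\tau$ as in (F3),

$$E\Big(\sum_{t=1}^n\psi(X_t)u_t\Big)^2\le Cn\,E\psi^2(X)\sum_{k=1}^nk^{2H-2+\tau(2h-2)},\tag{2.2}$$

with $C$ free of $\psi$. Now let

$$\nu(x)=x\sigma(x),\qquad\sigma_0=E\sigma(X),\qquad c=\gamma^{-2}EX^2\sigma(X),$$

$$Z_{n1}=n^{-H}\sum_{t=1}^nu_t,\qquad Z_{n2}=n^{-h}\sum_{t=1}^nX_t,\qquad\mathcal Z_n=n^{1-H-h}\sum_{t=1}^nX_tu_t.$$

Both $Z_{n1}$ and $Z_{n2}$ have bounded second moments, and $s_n^2:=n^{-1}\sum_{t=1}^n(X_t-\bar X)^2\to\gamma^2$ a.s. by (F1). For $\psi=\sigma-\sigma_0$ and $\tau=1$, the bound (2.2) is $o(n^{2H})$. Hence

$$\begin{aligned}ns_n^2(\hat\beta_1-\beta_1)&=\sum_{t=1}^n(X_t-\bar X)\sigma(X_t)u_t\\&=\sum_{t=1}^n\nu(X_t)u_t-n^{H+h-1}\{\sigma_0Z_{n1}Z_{n2}+o_p(1)\}.\end{aligned}\tag{2.3}$$

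2.1. *The case $H+h>3/2$.* To describe the limit, put, for $0<s\le1$ and $x,y\in\mathbb R$,

$$f(s,x)=\{B/a(H)\}^{1/2}(s-x)_+^{H-3/2},\qquad g(s,y)=\{A/a(h)\}^{1/2}(s-y)_+^{h-3/2},$$

where $v_+^z=0$ for $v\le0$. A change of variable gives, for $s\ne t$,

$$\begin{aligned}\int f(s,x)f(t,x)\,dx&=B|s-t|^{2H-2}=:q(s,t),\\ \int g(s,y)g(t,y)\,dy&=A|s-t|^{2h-2}=:p(s,t).\end{aligned}\tag{2.4}$$

Let $\mathcal B_1,\mathcal B_2$ be independent standard Wiener measures on $\mathbb R$. For intervals $I\subset(0,1]$, define

$$\eta[I]=\int\Big(\int_If(s,x)\,ds\Big)d\mathcal B_1(x),\qquad\xi[I]=\int\Big(\int_Ig(s,y)\,ds\Big)d\mathcal B_2(y).$$

Set $Z_1=\eta[(0,1]]$, $Z_2=\xi[(0,1]]$ and

$$\mathcal Z=\iint\Big(\int_0^1f(s,x)g(s,y)\,ds\Big)d\mathcal B_1(x)\,d\mathcal B_2(y).$$

The double integral is the linear isometry on $L^2(\mathbb R^2)$ that sends a product kernel to the product of the two Wiener integrals. By (2.4) and Tonelli's theorem, the kernel of $\mathcal Z$ has squared norm $\iint pq$, which is finite for $H+h>3/2$. Here and below, integrals and norms of covariance kernels are over $(0,1]^2$.

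LEMMA 2.1. *If (1.2) and (1.3) hold, $EX=0$ and $H+h>3/2$, then $(\mathcal Z_n,Z_{n1},Z_{n2})\to_d(\mathcal Z,Z_1,Z_2)$.*

PROOF. Let $\xi_n(s)=n^{1-h}X_{\lceil ns\rceil}$ and $\eta_n(s)=n^{1-H}u_{\lceil ns\rceil}$, so that $\mathcal Z_n=\int_0^1\eta_n\xi_n$. Write $\xi_n[I],\eta_n[I]$ for their integrals over $I$, and $p_n,q_n$ for their respective covariance kernels. Since $1+|\lceil ns\rceil-\lceil nt\rceil|\ge n|s-t|$, (1.3) and (2.1) give, off the diagonal,

$$p_n\to p,\qquad q_n\to q,\qquad|p_n|\le Cp,\qquad|q_n|\le Cq.\tag{2.5}$$

Divide $(0,1]$ into $m$ equal intervals $I_1,\dots,I_m$. By (2.5), the covariance matrices of the two independent vectors $(\xi_n[I_i])_i$ and $(\eta_n[I_i])_i$ converge to those of $(\xi[I_i])_i$ and $(\eta[I_i])_i$. The first vector is Gaussian. A fixed linear combination of the entries of the second has the form $\sum_jd_{nj}\varepsilon_j$, where

$$|d_{nj}|\le Cn^{-H}\sum_{t=1}^n|b_{t-j}|\le Cn^{1/2-H}\to0.$$

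By (F2), the two vectors therefore converge jointly in distribution.

Let $M$ be the operator that replaces a function of $s$, on each $I_i$, by its average over $I_i$. For fixed $m$, the continuous mapping theorem gives

$$\mathcal Z_n^{(m)}:=\int_0^1\eta_n\,M\xi_n=m\sum_{i=1}^m\eta_n[I_i]\xi_n[I_i]\ \to_d\ m\sum_{i=1}^m\eta[I_i]\xi[I_i]=:\mathcal Z^{(m)},\tag{2.6}$$

jointly with $(Z_{n1},Z_{n2})\to_d(Z_1,Z_2)$.

It remains to remove $M$. Let $D_m$ apply $\mathrm{Id}-M$ to each of the two arguments of a kernel. Then $\xi_n-M\xi_n$ has covariance kernel $D_mp_n$, and

$$E(\mathcal Z_n-\mathcal Z_n^{(m)})^2=\iint q_n\,D_mp_n,\qquad E(\mathcal Z-\mathcal Z^{(m)})^2=\iint q\,D_mp.\tag{2.7}$$

The first identity holds by independence. The second follows from the isometry and (2.4), since $\mathcal Z^{(m)}$ has kernel $\int_0^1f\,Mg\,ds$. As $f$, $g$ and $Mg$ are nonnegative, Tonelli's theorem applies to each term of the expanded square.

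Because $H+h>3/2$, we can choose $r$ with $2-2h<1/r<2H-1$. Then $p\in L^r$ and $q\in L^{r'}$, where $1/r+1/r'=1$. Averaging is a contraction, so $D_m$ has norm at most 4 on $L^r$. By Hölder's inequality, both quantities in (2.7) are at most

$$C\|q\|_{r'}\big(\|D_mp\|_r+4\|p_n-p\|_r\big).$$

Here $\|p_n-p\|_r\to0$ by (2.5). Also $\|D_mp\|_r\to0$ as $m\to\infty$, because this holds for continuous kernels on $[0,1]^2$ and these are dense in $L^r$. The lemma follows from (2.6) on letting $n\to\infty$ and then $m\to\infty$ in the joint characteristic function. □

THEOREM 2.1. *Under (1.1)–(1.3) and Assumption 1, if $H+h>3/2$, then*

$$n^{2-H-h}(\hat\beta_1-\beta_1)\to_d\gamma^{-2}(c\,\mathcal Z-\sigma_0Z_1Z_2).$$

PROOF. By (2.3) and Lemma 2.1, it is enough to show that

$$n^{1-H-h}\sum_{t=1}^n\nu(X_t)u_t=c\,\mathcal Z_n+o_p(1).\tag{2.8}$$

Since $\nu(X)$ is not assumed square integrable, put $\nu_n(x)=\nu(x)1\{|x|\le\log n\}$. We may replace $\nu$ by $\nu_n$ in (2.8), because $nP(|X|>\log n)\to0$.

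Write $\nu_n(x)=c_nx+\psi_n(x)$, where $c_n=\gamma^{-2}EX\nu_n(X)\to c$. Then $\psi_n$ is odd, $EX\psi_n(X)=0$ and $E\psi_n^2(X)\le E\nu_n^2(X)\le C\log^2n$. Take $0<\delta<\min(2-2h,\,2H+2h-3)$. By (2.2) with $\tau=2$,

$$E\Big(n^{1-H-h}\sum_{t=1}^n\psi_n(X_t)u_t\Big)^2\le Cn^{3-2H-2h}\log^2n\sum_{k=1}^nk^{2H+2h-4-\delta}\le Cn^{-\delta}\log^2n.$$

As $\mathcal Z_n=O_p(1)$, this proves (2.8). □

2.2. *The case $H+h<3/2$.* The next lemma makes no use of Gaussianity.

LEMMA 2.2. *Let $u_t$ be as in (1.2). Let $\{v_t\}$ be a stationary, ergodic, square integrable sequence, independent of $\{\varepsilon_t\}$, and put $\gamma_v(k)=Ev_0v_k$. If*

$$\sum_{i,j\ge0}|b_ib_j\gamma_v(i-j)|<\infty,\tag{2.9}$$

*then $n^{-1/2}\sum_{t=1}^nv_tu_t\to_dN(0,\kappa^2)$, where $\kappa^2=\sum_{k\in\mathbb Z}\gamma_v(k)\gamma_u(k)$.*

PROOF. By (2.9), the series $w_t=\sum_{j\ge0}b_jv_{t+j}$ converges in $L^2$. It defines a stationary ergodic sequence with $Ew_0^2=\sum_{i,j}b_ib_j\gamma_v(i-j)=\kappa^2$. Collecting the coefficient of each $b_j$ gives, in $L^2$,

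$$\sum_{t=1}^n(v_tu_t-w_t\varepsilon_t)=\sum_{j\ge0}b_jR_j,\qquad R_j=\sum_{t=1-j}^{n-j}v_{t+j}\varepsilon_t-\sum_{t=1}^nv_{t+j}\varepsilon_t.$$

After cancellation, $R_j$ consists of $2\min(j,n)$ terms $\pm v_{t+j}\varepsilon_t$ with distinct $t$. Only pairs of terms with the same $t$ contribute to $ER_iR_j$, and each contributes $\pm\gamma_v(i-j)$. Hence, by (2.9) and dominated convergence,

$$\frac1nE\Big(\sum_{t=1}^n(v_tu_t-w_t\varepsilon_t)\Big)^2\le2\sum_{i,j\ge0}|b_ib_j\gamma_v(i-j)|\min(j/n,1)\to0.$$

By the ergodic theorem, $n^{-1}\sum_{t=1}^nw_t^2\to\kappa^2$ a.s. This implies $w_n^2/n\to0$, and so $\max_{1\le t\le n}w_t^2/n\to0$ a.s. Applying (F2) conditionally on $\{v_t\}$ gives $n^{-1/2}\sum_{t=1}^nw_t\varepsilon_t\to_dN(0,\kappa^2)$. □

THEOREM 2.2. *Under (1.1)–(1.3) and Assumption 1, if $H+h<3/2$ and $EX^2\sigma^2(X)<\infty$, then*

$$n^{1/2}(\hat\beta_1-\beta_1)\to_dN(0,\kappa^2/\gamma^4),\qquad\kappa^2=\sum_{k\in\mathbb Z}E\{\nu(X_0)\nu(X_k)\}\,\gamma_u(k).$$

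PROOF. The sequence $v_t=\nu(X_t)$ is ergodic by (F1), and it is centered because $\nu$ is odd. By (F3) and (2.1), the sum in (2.9) is at most $C\sum_{k\ge1}k^{2H+2h-4}<\infty$. Thus Lemma 2.2 applies to the first term on the right of (2.3). The second term is $O_p(n^{H+h-1})=o_p(n^{1/2})$. □

REMARK 2.1. These two theorems contain those with the same numbers in [9]. Theorem 2.1 drops the assumptions of Gaussian innovations and $\min(H,h)>3/4$. Theorem 2.2 drops the growth condition (2.10) of [9].

The constants printed in [9] need three adjustments. First, in their notation $A=G_X\theta(h)$ and $B=G_u\theta(H)$; with standard Wiener measures, the factors $\theta$ must be included in their constant $\tilde C$. Second, the series for $\kappa^2$ is two-sided, as in their Lemma 2.3, although their Theorem 2.2 prints a one-sided sum. Third, when $\gamma\ne1$, their coefficient $c_1$ should read $c_1/\gamma^2$ and their standard deviation $\kappa_2/\gamma$ should read $\kappa_2/\gamma^2$.

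**3. The boundary case.** Neither theorem of [9] covers $H+h=3/2$. There the limit is normal with a logarithmic correction, as is familiar for functions of a Gaussian sequence [2].

THEOREM 3.1. *Under (1.1)–(1.3) and Assumption 1, if $H+h=3/2$ and $EX^2\sigma^2(X)<\infty$, then*

$$(n/\log n)^{1/2}(\hat\beta_1-\beta_1)\to_dN(0,\,2ABc^2/\gamma^4).$$

PROOF. Apply (2.2) to $\psi(x)=\nu(x)-cx$ with $\tau=2$. It shows that (2.3) equals $c\sum_{t=1}^nX_tu_t+O_p(n^{1/2})$. Write $\sum_{t=1}^nX_tu_t=\sum_jd_{nj}\varepsilon_j$, where $d_{nj}=\sum_{t=1}^nX_tb_{t-j}$. Then

$$\sup_jd_{nj}^2\le\sum_{t=1}^nX_t^2=O_p(n),\qquad V_n:=\sum_jd_{nj}^2=\sum_{s,t=1}^nX_sX_t\gamma_u(s-t).$$

Since $\gamma_X(k)\gamma_u(k)\sim AB/k$, we have $EV_n\sim2ABn\log n$.

Let $\Gamma_X,\Gamma_u$ be the $n\times n$ covariance matrices of the two processes. The Gaussian quadratic form $V_n$ has variance

$$2\operatorname{tr}\{(\Gamma_X\Gamma_u)^2\}\le2\sum_{i,j}(\Gamma_X\Gamma_u)_{ij}^2=2n^2\iint\Big(\int_0^1p_n(s,v)q_n(v,t)\,dv\Big)^2ds\,dt.$$

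The bounds (2.5) hold for all $H$ and $h$. With the substitution $v=s+(t-s)z$, they bound the absolute value of the inner integral by $C\log(2/|s-t|)$. Hence $\operatorname{Var}V_n=O(n^2)$ and $V_n/(n\log n)\to_p2AB$.

Every subsequence thus has a further subsequence along which the weights $d_{nj}/(n\log n)^{1/2}$ a.s. satisfy (F2) with $v=2AB$. Conditioning on the design completes the proof. □

## APPENDIX

The condition $c\ne0$ below holds whenever $\sigma\ge0$ and $\sigma$ is not a.e. zero.

LEMMA A.1. *If $c\ne0$, then the limit in Theorem 2.1 is not normal, and $\kappa^2>0$ in Theorem 2.2.*

PROOF. The variable $c\,\mathcal Z-\sigma_0Z_1Z_2$ is the double integral of the kernel

$$c\int_0^1f(s,x)g(s,y)\,ds-\sigma_0\int_0^1f(s,x)\,ds\int_0^1g(s,y)\,ds.$$

The second term is bounded. For $0<x<y<1/2$, the first integral is at least a positive multiple of $\int_y^1(s-x)^{H+h-3}ds$, which tends to infinity uniformly as $y-x\to0$. So the kernel is a nonzero element of $L^2(\mathbb R^2)$.

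Its singular value decomposition represents the variable as $\sum_i\lambda_iN_iN_i'$, with independent standard normal $N_i,N_i'$ and some $\lambda_i\ne0$. The fourth cumulant is $6\sum_i\lambda_i^4>0$, so the law is not normal.

For the second claim, recall that $\kappa^2=Ew_0^2$, where $w_0=\sum_jb_j\nu(X_j)$. Gaussian regression gives $E\nu(X_j)X_{-k}=c\,\gamma_X(j+k)$. Hence, for large $k$,

$$\frac{Ew_0X_{-k}}{c\,\gamma_X(k)}=\sum_{j\ge0}b_j\frac{\gamma_X(j+k)}{\gamma_X(k)}.$$

The ratios on the right are positive for large $k$, and each tends to 1 as $k\to\infty$. The $b_j$ are eventually positive and have infinite sum. By Fatou's lemma the right side tends to infinity, so $w_0$ is not a.s. zero. □
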